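# On the Rarity of Lucky Seeds: A Universal Law for Distribution-Wise Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Jordan (2024) found that repeated runs of neural network training have almost the same error on the test distribution, unless that distribution is shifted. We prove laws of this kind for tasks drawn from an arbitrary prior, with no assumption on architecture, dimension or input distribution. The following hold at most sample sizes $n$. (1) Every learner that *leaks* at most $\kappa\ge1$ nats has true error within $O(\sqrt{(\kappa/n)\log(2n/\kappa)})$ of a single number, which does not depend on the learner or its seed. For an interpolating classifier, leakage is the mutual information with the *unlabeled* training inputs. (2) Among $K$ runs of posterior sampling, even the best run, selected using the true error, obeys this bound with $\kappa=1+\log K$. Lucky seeds are therefore exponentially rare. (3) The distribution-wise variance of posterior sampling is $O(1/n)$, and $O((1+\chi^2)/n)$ under covariate shift. (4) The variance bounds are tight, and the first two bounds are tight up to the square root of the logarithm.

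## 1 Introduction

Two runs of the same training pipeline disagree on many predictions, and their test-set accuracies differ visibly. Jordan (2024) showed that nearly all of this difference in accuracy is due to the finite test set. On the underlying distribution, the standard deviation between runs is about 0.03% for both CIFAR-10 and ImageNet. The best of 60,000 seeds on one half of the CIFAR-10 test set was no better than average on the other half.

Jordan explained the test-set variance by calibration. The smallness of the distribution-wise variance, and its growth under distribution shift, remained unexplained. Generalization bounds do not explain them, since they bound the error from above and the observation is that the error is *pinned* at a nonzero value. We study three questions.

1. What property of a learner forces all of its runs to have the same true error?
2. How much can be gained by searching over a very large number of seeds?
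3. What sets the size of the distribution-wise variance, and why does shift increase it?

We let the task be random with an arbitrary law. It may, for example, be a deep teacher network with far more parameters than there are examples. Our answers are as follows.

- A learner whose training set looks like a fresh sample labeled by its own output has a predetermined true error. This is our main result. (Section 3.1)
- For posterior sampling, the best of $K$ seeds gains at most about $\sqrt{\log K/n}$. This survives misspecification of the prior by $O(\log K)$ nats. (Section 3.2)
- The variance of posterior sampling is bounded by the error divided by $n$, plus the slope of the learning curve, up to constants. (Section 3.3)
- In the worst case, covariate shift multiplies the variance rate by $1+\chi^2$. (Sections 4.1 and 4.2)

Two limitations should be kept in mind. Our bounds are averages over the task. And we do not prove that SGD has small leakage, so for SGD the results give a sufficient condition and an idealized model.

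### 1.1 Related work

Posterior sampling has been proposed as a model of neural network training (Mingard et al., 2021; Chiang et al., 2023; Buzaglo et al., 2024). Its *mean* error under a general prior was studied by Haussler et al. (1994).

Theisen et al. (2021) conjectured that the errors of random interpolators concentrate. Chen and El Alaoui (2026) proved large deviation principles for both uniform interpolators and the posterior, for linear classifiers with Gaussian data and fewer examples than dimensions. They obtain exact rate functions, and their interpolators need not match the task. We obtain tail bounds for every prior.

In statistical physics, accuracy is called the overlap. Its concentration is usually proved by adding a side channel and using concentration of the free energy (Barbier et al., 2019; Barbier and Panchenko, 2022). Those results also control fluctuations between training sets, which we do not study. For arbitrary priors, the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012) bounds the mean squared covariance of two predictions by $O(1/n)$ at most $n$. That gives variance $O(n^{-1/2})$ and a best-of-$K$ bound of $O(\sqrt K\,n^{-1/4})$. We reach the optimal power of $n$ and replace $K$ by $\log K$.

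The closest precedents for our main theorem are Manoj and Srebro (2023) and Harel et al. (2024). They show that interpolators storing little beyond independent label noise of rate $\eta$ have mean error near $2\eta(1-\eta)$. Their error terms vanish when the teacher has a description of length $o(n)$, which is essentially the case of a known task. We allow tasks that are still being learned at size $n$, and we control individual runs.

Our proofs borrow the change of measure of Russo and Zou (2016) and Xu and Raginsky (2017), and a covariance argument from the analysis of cross-validation (Kale et al., 2011). Lemma 3 is inspired by less-noisy channel comparisons (Körner and Marton, 1977) and by spin-glass interpolation (Guerra and Toninelli, 2002).

## 2 Setup

**Notation.** Inputs have law $\mathcal D$ on a standard Borel space $\mathcal X$, and labels lie in $\mathcal Y=\{1,\dots,k\}$ with $k\ge2$. A *hypothesis* is a function $h:\mathcal X\times\mathcal Y\to[0,1]$ with $\sum_y h(x,y)=1$. It predicts $y$ with probability $h(x,y)$, and is a *classifier* if its values are 0 or 1. Random hypotheses are jointly measurable in the example and a standard Borel parameter.

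Let $\rho$ be the product of $\mathcal D$ and counting measure. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\rho)$. The law of an example labeled by $h$ is $P_h=h\rho$. Logarithms are natural, and $C,c>0$ denote absolute constants.

**Tasks.** The task is a hypothesis $f$ drawn from a prior $\pi$. Given $f$, the examples $z_i=(x_i,y_i)$ are i.i.d. from $P_f$, and $S_n=(z_1,\dots,z_n)$ is the training set. The true, or distribution-wise, error of $h$ is
$$\mathrm{err}(h)=1-\langle f,h\rangle .$$
Let $\mu_n$ be the law of $f$ given $S_n$, and let $m_n=\mathbb E[f\mid S_n]$. We fix versions of both for every possible training set. *Posterior sampling* draws $h\sim\mu_n$ using an independent seed. Two such runs disagree at the average rate
$$\mathrm{dis}_n=1-\|m_n\|^2 .$$

**Learning curves.** Let $e_n=\mathbb E\,\mathrm{dis}_n$, which is the mean error of posterior sampling. Let $H_n=\mathbb E[-\log m_n(z_{n+1})]\le\log k$ be the optimal log-loss. Both curves are nonincreasing. Define the slope at $n$ by
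$$\lambda_n=\max\Big\{\frac1n,\ \sup_{0\le u\le n\le v,\ u<v}\frac{H_u-H_v}{v-u}\Big\}.$$
A bounded monotone curve is rarely steep. For every prior, Lemma 1 gives
$$\frac1N\sum_{n=N+1}^{2N}\sqrt{\lambda_n}\le C\sqrt{\frac{\log k}{N}}. \tag{1}$$
Thus, for fixed $k$, we have $\lambda_n=O(1/n)$ at 99% of the sizes in any range $(N,2N]$. This is what we mean by *most sample sizes*. If $H$ is convex, then $\lambda_n\le\max(1,\log k)/n$ at every $n$.

## 3 The structure of distribution-wise error

### 3.1 Low leakage determines the true error

**Definition 1.** Let $h$ be a random hypothesis, jointly distributed with $(f,S_n)$ in any way. Its **leakage** and **selection cost** are
$$\mathrm{leak}(h)=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(S_n\mid h)\,\|\,P_h^n\big),\qquad \mathrm{sel}(h)=I(h;f\mid S_n).$$

The output of a training algorithm has zero selection cost. A positive cost allows for choosing among runs with the help of test data.

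Leakage measures how well the training set can be told apart from a fresh sample labeled by $h$. If $h$ is a classifier that fits $S_n$, the labels are determined by $h$ and the inputs. The chain rule then gives
$$\mathrm{leak}(h)=I(h;x_1,\dots,x_n)=I(h;S_n)-H(y_1,\dots,y_n\mid x_1,\dots,x_n). \tag{2}$$
Every interpolator must store the labels, and leakage counts only what it stores in addition. Posterior sampling has zero leakage even when $I(h;S_n)$ is of order $n$.

**Theorem 1.** *For every prior, every input distribution, and every $h$ and $\kappa$ with $1+\mathrm{leak}(h)+\mathrm{sel}(h)\le\kappa\le n$,*
$$\mathbb E\,\big|\mathrm{err}(h)-\mathrm{dis}_n\big|\le C\sqrt{\kappa\,\lambda_n\log(2n/\kappa)} .$$

The proof is in Section A.1. The learner need not know the prior, and $\mathrm{dis}_n$ does not depend on the learner. At sizes where $\lambda_n=O(1/n)$, we obtain three consequences.

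- **Universality.** All training algorithms with leakage $o(n)$ have the same true error up to $o(1)$, run by run. That error is a disagreement rate, as in the equality that Jiang et al. (2022) prove in expectation for calibrated ensembles.
- **Optimal compression fixes the error.** Suppose an interpolating classifier has a prefix code whose mean length exceeds the entropy of the labels given the inputs by $o(n)$ nats. By (2), its error is $\mathrm{dis}_n+o(1)$.
- **Doing better requires leakage.** An algorithm whose mean error is below $e_n-t$ has $1+\mathrm{leak}=\Omega(nt^2/\log(2/t))$. If it interpolates, it must memorize this much about its training inputs.

The difficult part of the proof concerns correlation between $h$ and the part of $f$ that has not yet been learned. We show that such correlation would allow future labels to be predicted better than the learning curve permits.

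Simply betting on the candidates for $h$ does not achieve this, because randomness in the candidates' likelihoods can cancel the gain. We therefore discard some recent training examples and replace them by many future examples, on which we bet with a small stake $\varepsilon$. The gain per bet is of order $\varepsilon$, while the loss to randomness is of order $\varepsilon^2$ times that of a discarded example. Discarding each example with its predicted probability makes this work even for very rare labels.

### 3.2 How lucky can a seed be?

Suppose that training samples from the posterior of a possibly wrong prior $\pi'$. Let $M$ be the KL divergence of the law of $S_n$ under $\pi$ from its law under $\pi'$. By data processing, $M\le\mathrm{KL}(\pi\|\pi')$.

**Theorem 2.** *Let $h_1,\dots,h_K$ be independent runs on the same training set. If $\kappa=1+M+\log K\le n$, then*
$$\mathbb E\max_{i\le K}\big|\mathrm{err}(h_i)-\mathrm{dis}_n\big|\le C\sqrt{\kappa\,\lambda_n\log(2n/\kappa)} .$$

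The proof is in Section A.2. If $M=o(n)$, then at most sample sizes, $\exp(o(n))$ runs and unlimited validation data improve the true error by only $o(1)$.

The theorem also bounds tails. Call its right side $\tau$. If at least a $1/K$ fraction of seeds deviate from $\mathrm{dis}_n$ by more than $t$, then $K$ runs contain such a seed with probability above $1/2$. Hence, outside a set of tasks and training sets of probability $2\tau/t$, the fraction of these seeds is below $1/K$. Taking $\log K$ to be a small multiple of $n$ shows that this fraction is exponentially small.

### 3.3 Distribution-wise variance is of order $1/n$

For the variance we can remove the logarithm and allow covariate shift. Suppose test inputs have density $w$ with respect to $\mathcal D$, and $\mathbb E_{\mathcal D}w^2=1+\chi^2<\infty$. Write
$$\mathrm{err}_w(h)=1-\langle wf,h\rangle,\qquad e^w_n=\mathbb E\int w^2\,m_n(1-m_n)\,d\rho\le 1+\chi^2 .$$
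So $e_n^w$ is the error curve with inputs weighted by $w^2$. Without shift, it equals $e_n$.

**Theorem 3.** *For every prior and every $n\ge2$,*
$$V_n:=\mathbb E\operatorname*{Var}_{h\sim\mu_n}\big(\mathrm{err}_w(h)\big)\le\frac{2e^w_{n-1}}{n}+2\big(e^w_{n-2}-e^w_{n+1}\big).$$
*In particular, for every $N\ge1$,*
$$\frac1N\sum_{n=N+1}^{2N}V_n\le\frac{8e^w_{N-1}}N\le\frac{8(1+\chi^2)}N .$$

The proof is in Section A.3. For a power-law error curve and no shift, the standard deviation between runs is $O(\sqrt{e_n/n})$, where $n$ is the size of the *training* set.

The square root of error over training size is 0.11% for Jordan's CIFAR-10 configuration and 0.05% for the ImageNet configuration. The measured standard deviations are 0.033% and 0.034%. This is only a comparison of scales, since those networks were trained by SGD.

## 4 Additional results

### 4.1 The effect of distribution shift

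Theorem 3 replaces $n$ by the effective sample size $n/(1+\chi^2)$. Its proof shows why. A difference in quality between posterior samples can persist only if the training examples fail to detect it. A shifted test distribution puts weight where there were few examples to detect it.

Outside the training support there need be no decay. If the test input is never seen in training and its label is a fair bit independent of the rest of the task, the variance is $1/4$ at every $n$.

### 4.2 The rates are tight

**Theorem 4.** *Each of the following holds for some binary task whose prior has at most two atoms.*

*(a) Given $K\ge2$ and $N\ge\log K$, posterior sampling has $\mathbb E[\mathrm{err}(h_1)-\min_{i\le K}\mathrm{err}(h_i)]\ge c\sqrt{\log K/N}$ for all $n\le2N$.*

*(b) Given $1\le B\le N$, there is a shift with $1+\chi^2=B$ and $V_n\ge cB/N$ for all $n\le 2N$.*

*(c) Given $\kappa\le n$, there is a training algorithm with leakage at most $\kappa$ and $|\mathrm{err}(h)-\mathrm{dis}_n|\ge c\sqrt{\kappa/n}$.*

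The proof is in Section A.4.

### 4.3 The effect of dropping an assumption

Some sample sizes must be excluded. Let $f$ be a uniformly random parity of $d$ uniform bits, and let $n=d-1$. With probability above $1/2$, exactly two parities fit the data. Their errors are $0$ and $1/2$, so the variance is $1/16$.

Calibration cannot replace low leakage. Let the label be 1 with probability $3/4$ and 2 otherwise, independently of the input. An algorithm that outputs the two constant classifiers with these same probabilities is class-wise calibrated. Its distribution-wise variance is $3/64$ at every $n$.

## 5 Discussion

Equality of true error across runs requires neither convexity, nor low capacity, nor agreement between the runs. It follows from low leakage and a locally flat learning curve, and the second condition holds automatically at most sample sizes.

We leave two questions open. The first is whether the logarithm in Theorem 1 can be removed. The second is whether leakage can be weakened to a condition that can be measured for SGD.

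## A Proofs

We use the chain rule for KL divergence, Pinsker's inequality, and the Donsker–Varadhan inequality
$$\mathbb E_Q\,\varphi\le \mathrm{KL}(Q\|P)+\log\mathbb E_P\exp\varphi. \tag{DV}$$

**Lemma 1.** *For all $u\ge 0$ and $t\ge1$,*

*(a) $e_u-e_{u+1}=\mathbb E\|m_{u+1}-m_u\|^2\le H_u-H_{u+1}$;*

*(b) $\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(z_{u+1},\dots,z_{u+t}\mid S_u)\,\|\,P_{m_u}^t\big)\le t(H_u-H_{u+t})$.*

*Moreover, (1) holds.*

*Proof.* The equality in (a) holds because $(m_u)$ is a martingale. Also $H_u-H_{u+1}=\mathbb E\int m_{u+1}\log(m_{u+1}/m_u)\,d\rho$. Probability vectors satisfy $\|p-q\|_2^2\le\frac12\|p-q\|_1^2\le\mathrm{KL}(p\|q)$, which gives the inequality.

By the chain rule, the left side of (b) is $\sum_{v=u}^{u+t-1}(H_u-H_v)$, and $H$ is nonincreasing.

For (1), let $\lambda_n'$ be the supremum in the definition of $\lambda_n$, and fix $\tau>0$. The integers $n\le2N$ with $\lambda_n'>\tau$ are covered by finitely many intervals $[u,v]$ with $H_u-H_v>\tau(v-u)$. A minimal subfamily with the same union covers each real point at most twice, so its total length is at most $2H_0/\tau$. Each interval contains at most $2(v-u)$ integers, so there are at most $4H_0/\tau$ such $n$. The $i$-th largest $\lambda_n'$ is therefore at most $4H_0/i$. Summing square roots proves (1). ∎

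**Lemma 2.** *For $n\ge2$,*
$$\mathbb E\langle f-m_n,wm_n\rangle^2\le \frac{2e^w_{n-1}}n+2\big(e^w_{n-2}-e^w_n\big).$$

*Proof.* Put $d_u=e^w_u-e^w_{u+1}=\mathbb E\|w(m_{u+1}-m_u)\|^2$. Let $m^i$ be the posterior mean given $S_n$ with $z_i$ removed, and let $m^{12}$ be that with $z_1,z_2$ removed. Put $g_i=w(1-m^i)$, and let $\bar m,\bar g$ be the averages over $i$. Since $\langle f-m_n,w\rangle=0$,
$$\langle f-m_n,wm_n\rangle=\langle f-m_n,w(m_n-\bar m)\rangle-\langle f-m_n,\bar g\rangle .$$
We have $\mathbb E[\|f-m_n\|^2\mid S_n]\le1$. By Cauchy–Schwarz, convexity and exchangeability, the first term has second moment at most $d_{n-1}$.

The second inner product is $\langle f,\bar g\rangle$ minus its conditional mean given $S_n$. Its second moment can only increase if that mean is replaced by $\frac1n\sum_i g_i(z_i)$. So it is at most $\mathbb E(\frac1n\sum_i\xi_i)^2$, where $\xi_i=g_i(z_i)-\langle f,g_i\rangle$. The diagonal terms satisfy
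$$\mathbb E\xi_1^2\le\mathbb E\int m^1w^2(1-m^1)^2d\rho\le e^w_{n-1}.$$
Define $\xi_1',\xi_2'$ like $\xi_1,\xi_2$, using $m^{12}$ in place of $m^1,m^2$. Integrating over $z_1$ or $z_2$, given $f$ and the other examples, shows that $\xi_1'\xi_2$, $\xi_1\xi_2'$ and $\xi_1'\xi_2'$ have mean zero. Hence
$$\mathbb E\xi_1\xi_2=\mathbb E(\xi_1-\xi_1')(\xi_2-\xi_2')\le\mathbb E(\xi_1-\xi_1')^2\le\mathbb E\|w(m^1-m^{12})\|^2=d_{n-2}.$$
The total is at most $2d_{n-1}+2(e^w_{n-1}/n+d_{n-2})$. ∎

The next lemma trades a few large bets for many small ones. Throughout, $\varepsilon=1/100$. Given hypotheses $f$ and $m$, we write
$$\alpha=\langle f,m\rangle,\qquad\delta_h=\langle f,h-m\rangle,\qquad\gamma_h=\langle m,h-m\rangle .$$

**Lemma 3.** *Fix $f,m$ with $P_f(m=0)=0$. Let $\omega$ be a finite measure on $\{h:\delta_h\ge0\}$ with mass at least 1 at $m$. Define*
$$h^*=\frac{\alpha\, h}{\alpha+\delta_h},\qquad \zeta_h=1+\varepsilon\,(h-m-\delta_h/2).$$
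*Let $a_i\sim Q:=fm\rho/\alpha$ and $b_j\sim P_f$, all independent. For integers $r,t\ge0$, with $p=16\varepsilon^2\alpha$ and $R\sim\mathrm{Bin}(t,p)$,*
$$\mathbb E\log\int\prod_{i\le r}\frac{h^*(a_i)}{m(a_i)}\,d\omega\ \le\ \mathbb E\log\int\prod_{j\le t}\zeta_h(b_j)\,d\omega+\mathbb E(R-r)_+\log2 .$$

*Proof.* Put $\xi_h=\frac12(1+h^*/m)$. Since $\langle f,h^*\rangle=\alpha$, both $h^*/m$ and $\xi_h$ have mean 1 under $Q$.

*One factor.* Let bars denote averages over $h$ under any probability measure on $\{\delta_h\ge0\}$. Put $J=\int f\,(\overline{h^*}-m)^2d\rho$.

For $x>-1$ we have $\log(1+x)\le x-x^2/(2\max\{1,1+x\})$. Apply this with $x=\bar\xi-1=(\overline{h^*}-m)/(2m)$. Here $\mathbb E_Qx=0$ and $m\max\{1,1+x\}\le1$, so
$$\mathbb E_Q\log\bar\xi\le-\frac J{8\alpha}.$$
Next, $g=\bar h-m-\bar\delta/2$ has mean $\bar\delta/2$ under $P_f$. The function $\bar h-\overline{h^*}$ takes values in $[0,1]$ and has mean $\bar\delta$ under $P_f$. Therefore
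$$\mathbb E_{P_f}g^2\le\mathbb E_{P_f}(\bar h-m)^2\le2J+2\bar\delta .$$
Using $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,
$$\mathbb E_{P_f}\log\bar\zeta\ \ge\ \varepsilon\bar\delta/2-2\varepsilon^2\bar\delta-2\varepsilon^2J\ \ge\ -2\varepsilon^2J\ \ge\ p\,\mathbb E_Q\log\bar\xi. \tag{3}$$

*Many factors.* Define
$$\Psi(u,v)=\mathbb E\log\int\prod_{j\le u}\zeta_h(b_j)\prod_{i\le v}\xi_h(a_i)\,d\omega .$$
All factors equal 1 at $h=m$. So all integrals against $\omega$ in this proof are at least 1, and they have finite means. Their logarithms are thus integrable.

Adding a factor multiplies the integral by the average of that factor under the normalized current integrand. Applying (3) to this measure gives
$$\Psi(u+1,v)\ge(1-p)\Psi(u,v)+p\,\Psi(u,v+1).$$
By induction, $\Psi(t,0)\ge\mathbb E\,\Psi(0,R)$. Since $\xi_h\ge\frac12$ and $\xi_h$ has mean 1, we have $-\log2\le\Psi(0,v+1)-\Psi(0,v)\le0$. Consequently
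$$\Psi(t,0)\ge\Psi(0,r)-\mathbb E(R-r)_+\log2 .$$
Finally, any $X\ge0$ with mean 1 satisfies $\mathbb E\log\frac{1+X}2\ge\frac12\mathbb E\log X\ge\mathbb E\log X$. Replacing the factors $h^*/m$ by $\xi_h$ one at a time therefore shows that the left side of the lemma is at most $\Psi(0,r)$. ∎

**Lemma 4.** *Let $f$ be a random hypothesis with mean $m$, and let $z_1,z_2,\dots$ be i.i.d. from $P_f$ given $f$. For an integer $s\ge1$, put*
$$L_h=\prod_{i\le s}\frac{h(z_i)}{m(z_i)},\qquad d=\mathrm{KL}\big(\mathrm{Law}(z_1,\dots,z_{311s})\,\|\,P_m^{311s}\big).$$
*Then every fixed probability measure $\nu$ on hypotheses satisfies*
$$\mathbb E\log\Big(1+\int\exp\big(\tfrac s2|\delta_h|-3s|\gamma_h|\big)L_h\,d\nu\Big)\le2d+4 .$$

*Proof.* Since $\mathbb Ef=m$, almost surely $P_f(m=0)=0$, and hence $\alpha>0$.

*Marking.* Mark each $i\le s$ independently with probability $m(z_i)$. Given $f$, the number $r$ of marks is $\mathrm{Bin}(s,\alpha)$. Let $\mathcal G$ be generated by $f$, the marks, and the unmarked examples among $z_1,\dots,z_s$. Given $\mathcal G$, the marked examples are i.i.d. from $Q=fm\rho/\alpha$. The examples after $z_s$ are i.i.d. from $P_f$ and independent of them.

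Let $U_h$ be the product of $h(z_i)/m(z_i)$ over unmarked $i\le s$. Let $\mathbb E_0$ refer to examples drawn i.i.d. from $P_m$ and marked by the same rule. Then
$$\mathbb E_0U_h\le\Big(\int\big((1-m)h+m^2\big)d\rho\Big)^s=(1-\gamma_h)^s\le\exp(-s\gamma_h).$$
Define
$$W_-=\int e^{-3s|\gamma_h|}U_h\,d\nu,\qquad W_+=\int e^{-3s|\gamma_h|}U_h\prod_{j=s+1}^{311s}\big(1+\varepsilon(h-m)(z_j)\big)\,d\nu .$$
The product in $W_+$ has $\mathbb E_0$-mean $(1+\varepsilon\gamma_h)^{310s}\le\exp(3.1s\gamma_h)$. So $\mathbb E_0W_\pm\le1$. Neither variable involves $f$, and marking does not change the KL divergence. By (DV),
$$\mathbb E\log(1+W_\pm)\le d+\log2. \tag{4}$$
Split the integral in the lemma as $X_-+X_+$, over $\{\delta_h<0\}$ and $\{\delta_h\ge0\}$. We will use $(x-b)_+\le x^2/(4b)$ for $b>0$.

*Negative part.* We have $\mathbb E[L_h\mid\mathcal G]=U_h(1+\delta_h/\alpha)^r$. For $-\alpha\le\delta<0$,
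$$e^{s|\delta|/2}(1+\delta/\alpha)^r\le\exp\big(|\delta|(s/2-r/\alpha)\big)\le\exp\big((s\alpha/2-r)_+\big).$$
Also $\mathbb E[(s\alpha/2-r)_+\mid f]\le\mathrm{Var}(r\mid f)/(2s\alpha)\le\frac12$. Jensen's inequality given $\mathcal G$, followed by (4), yields
$$\mathbb E\log(1+X_-)\le\tfrac12+d+\log2. \tag{5}$$

*Positive part.* Let $\omega$ be a unit mass at $m$ plus the $\mathcal G$-measurable measure
$$\mathbf 1\{\delta_h\ge0\}\,e^{s\delta_h/2-3s|\gamma_h|}\,(1+\delta_h/\alpha)^r\,U_h\,\nu(dh).$$
Then $1+X_+=\int\prod_{i\text{ marked}}(h^*/m)(z_i)\,d\omega$. Apply Lemma 3 given $\mathcal G$, with $t=310s$ and $b_j=z_{s+j}$.

For $\delta_h\ge0$ we have
$$\zeta_h\le\big(1+\varepsilon(h-m)\big)\exp\Big(-\frac{\varepsilon\delta_h}{2(1+\varepsilon)}\Big),\qquad \frac{t\varepsilon}{2(1+\varepsilon)}\ge\frac{3s}2 .$$
It follows that
$$\int\prod_{j\le t}\zeta_h(b_j)\,d\omega\le1+e^{\Gamma(r)}W_+,\qquad\Gamma(r):=\sup_{\delta\ge0}\big(r\log(1+\delta/\alpha)-s\delta\big)\ge0 .$$
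Lemma 3 and (4) now give
$$\mathbb E\log(1+X_+)\le d+\log2+\mathbb E\,\Gamma(r)+\mathbb E(R-r)_+\log2, \tag{6}$$
where $R\sim\mathrm{Bin}(t,p)$ is independent of $r$ given $f$.

We bound the last two terms given $f$. Since $tp\le s\alpha/2$, the variable $R-r$ has mean at most $-s\alpha/2$ and variance at most $3s\alpha/2$. Thus $\mathbb E(R-r)_+\le\frac34$.

For $u>0$, let $r_u$ be the least integer with $\Gamma(r_u)>u$. Choose $\delta\ge0$ with $(1+\delta/\alpha)^{r_u}>e^{u+s\delta}$. By Markov's inequality,
$$\Pr(\Gamma(r)>u)\le\Pr(r\ge r_u)\le e^{-u-s\delta}\,\mathbb E(1+\delta/\alpha)^r=e^{-u-s\delta}(1+\delta)^s\le e^{-u}.$$
Hence $\mathbb E\,\Gamma(r)\le1$.

Finally, $\log(1+X_-+X_+)\le\log(1+X_-)+\log(1+X_+)$. Adding (5) and (6) gives at most $2d+\frac32+\frac{11}4\log2\le2d+4$. ∎

### A.1 Theorem 1

*Proof.* Write $\lambda=\lambda_n$ and $\tau=\sqrt{\kappa\lambda\log(2n/\kappa)}$. The left side of the theorem is at most 1, so we may assume $\kappa\lambda\le1/100$. Since $\kappa\ge1$ and $\lambda\ge1/n$, this gives $10\le\sqrt{\kappa/\lambda}\le n/10$ and $\kappa\le n/100$.

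*Step 1: choose a reference predictor.* Put $s_0=\lceil\sqrt{\kappa/\lambda}\rceil$. By Lemma 1(a),
$$\sum_{s=s_0}^{2s_0-1}(e_{n-s-2}-e_{n-s})\le2(H_{n-2s_0-1}-H_n)\le6s_0\lambda .$$
Fix an $s$ in this range whose summand is at most $6\lambda$. Put $n_0=n-s\ge n/2$ and $m=m_{n_0}$. These choices depend on $h$ only through $\kappa$. Lemma 2 with $w=1$ gives
$$\mathbb E\langle f-m,m\rangle^2\le16\lambda. \tag{7}$$

*Step 2: bound $\gamma_h$.* We construct a statistic of $S_n$ that estimates both $\langle h,m\rangle$ and $\langle f,m\rangle$. Put $\Delta_0=m_0$ and $\Delta_u=m_u-m_{u-1}$. For $1\le i\le n$, define
$$g_i=\sum_{u=0}^{\min(i-1,\,n_0)}\frac{\Delta_u}{n-u},\qquad G=\sum_{i=1}^ng_i(z_i).$$
Then $g_i$ is determined by $S_{i-1}$, and $\sum_ig_i=m$. With $v=\min(i-1,n_0)$, summation by parts gives
$$g_i=\frac{m_v}{n-v}-\sum_{u<v}\Big(\frac1{n-u-1}-\frac1{n-u}\Big)m_u .$$
Both terms lie in $[0,1/s]$, so $|g_i|\le1/s$.

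Martingale differences are orthogonal, so
$$\sum_i\mathbb E\|g_i\|^2=\sum_{u=0}^{n_0}\frac{\mathbb E\|\Delta_u\|^2}{n-u}.$$
The term $u=0$ is at most $1/n$. By Lemma 1(a) and the definition of $\lambda$, the terms with $u\ge1$ and $2^js\le n-u<2^{j+1}s$ contribute at most $2\lambda$ for each $j$. Since $n/s\le n/\kappa$,
$$\sum_i\mathbb E\|g_i\|^2\le C\lambda\log(2n/\kappa).$$

Let $0<\theta\le s$. From $e^x\le1+x+x^2$ on $[-1,1]$ and $h\le 1$,
$$\int\exp(\pm\theta g_i)\,dP_h\le\exp\big(\pm\theta\langle h,g_i\rangle+\theta^2\|g_i\|^2\big).$$
Iterate over $i$ and add the two signs. For each fixed $h$, this gives
$$\mathbb E_{S_n\sim P_h^n}\exp\Big(\theta\,|G-\langle h,m\rangle|-\theta^2\sum_i\|g_i\|^2\Big)\le2 .$$
Apply (DV) given $h$, with $\theta=\sqrt{\kappa/(\lambda\log(2n/\kappa))}\le s$:
$$\mathbb E|G-\langle h,m\rangle|\le\frac{\mathrm{leak}(h)+\log2}\theta+\theta\sum_i\mathbb E\|g_i\|^2\le C\tau .$$
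The same bound holds with $f$ in place of $h$, since $\mathrm{leak}(f)=0$. Together with (7), the two bounds give
$$\mathbb E|\gamma_h|\le C\tau. \tag{8}$$

*Step 3: bound $\delta_h$.* Let $T=(z_{n_0+1},\dots,z_n)$ and $L_h=\prod_{i=n_0+1}^nh(z_i)/m(z_i)$. Then
$$\begin{aligned}I(h;T\mid S_{n_0})&\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(T\mid h,S_{n_0})\,\|\,P_m^s\big)\\&=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(T\mid h,S_{n_0})\,\|\,P_h^s\big)+\mathbb E\log L_h\\&\le\mathrm{leak}(h)+\mathbb E\log L_h ,\end{aligned}$$
where the last step is the chain rule. The positive part of $\log L_h$ has mean at most $sH_{n_0}$, and the display bounds its mean from below. So $\log L_h$ is integrable. Adding $\mathrm{sel}(h)$ gives
$$I(h;f,T\mid S_{n_0})\le\kappa+\mathbb E\log L_h .$$
Let $\nu=\mathrm{Law}(h\mid S_{n_0})$ and $\varphi_h=\frac s2|\delta_h|-3s|\gamma_h|$. Apply (DV) to $\mathrm{Law}(h\mid f,S_n)$ and $\nu$, and average:
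$$\mathbb E[\varphi_h+\log L_h]\le I(h;f,T\mid S_{n_0})+\mathbb E\log\int e^{\varphi_{h'}}L_{h'}\,\nu(dh').$$
Given $S_{n_0}$, the measure $\nu$ is fixed and $f$ has mean $m$. So Lemma 4 bounds the last term by $2\,\mathbb Ed+4$. By Lemma 1(b) and $n_0\le n\le n_0+311s$, we have $\mathbb Ed\le(311s)^2\lambda$. Cancelling $\mathbb E\log L_h$,
$$\tfrac s2\,\mathbb E|\delta_h|\le3s\,\mathbb E|\gamma_h|+\kappa+4+2(311s)^2\lambda .$$
Since $\sqrt{\kappa/\lambda}\le s\le3\sqrt{\kappa/\lambda}$, (8) gives $\mathbb E|\delta_h|\le C\tau$.

*Step 4: identify the center.* We have $\mathrm{err}(h)=1-\|m\|^2-\langle f-m,m\rangle-\delta_h$. By (7) and Step 3,
$$\mathbb E\big|\mathrm{err}(h)-(1-\|m\|^2)\big|\le C\tau .$$
This also holds, with the same $m$, for a posterior sample $h'\sim\mu_n$, whose leakage and selection cost are zero. Since $\mathbb E[\mathrm{err}(h')\mid S_n]=\mathrm{dis}_n$, Jensen's inequality gives $\mathbb E|\mathrm{dis}_n-(1-\|m\|^2)|\le C\tau$. The triangle inequality completes the proof. ∎

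### A.2 Theorem 2

*Proof.* Let $\mu_n'$ be the posterior under $\pi'$. We claim that every $h$ satisfies
$$\mathrm{leak}(h)+\mathrm{sel}(h)\le M+\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(h\mid f,S_n)\,\|\,\mu_n'\big). \tag{9}$$
Consider the reference law that draws $h\sim\pi'$, then $S_n\sim P_h^n$, then $f\sim\mu_n$. Expand the KL divergence of the actual law from this one by the chain rule. In the order $(h,S_n,f)$, it equals $\mathrm{KL}(\mathrm{Law}(h)\|\pi')+\mathrm{leak}(h)+\mathrm{sel}(h)$. In the order $(S_n,f,h)$, it equals the right side of (9). This proves the claim.

Now let $h$ be the first of $h_1,\dots,h_K$ that maximizes $|\mathrm{err}(h_i)-\mathrm{dis}_n|$. By a union bound, $\mathrm{Law}(h\mid f,S_n)\le K\mu_n'$. The right side of (9) is thus at most $M+\log K$, and Theorem 1 applies. ∎

### A.3 Theorem 3

*Proof.* Given $S_n$, the hypotheses $f$ and $h$ are independent draws from $\mu_n$. Let $A(z,z')$ be the covariance of $h(z)$ and $h(z')$ under $\mu_n$. Writing $f=m_n+(f-m_n)$,
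$$V_n=\mathbb E\langle wf,h-m_n\rangle^2=\mathbb E\langle wm_n,h-m_n\rangle^2+\mathbb E\iint w(x)w(x')A(z,z')^2\,d\rho\,d\rho .$$
Lemma 2 bounds the first term, because $(h,S_n)$ and $(f,S_n)$ have the same law.

The second term is handled by the pinning argument. Given $S_n$, the next example $z$ has law $P_{m_n}$. By Bayes' rule, it changes the posterior mean at $z'$ by $A(z,z')/m_n(z)$. Also $A(z,\cdot)=0$ wherever $m_n(z)=0$. Therefore
$$e^w_n-e^w_{n+1}=\mathbb E\iint_{m_n(z)>0} \frac{w(x')^2A(z,z')^2}{m_n(z)}\,d\rho\,d\rho\ \ge\ \mathbb E\iint w(x)w(x')A(z,z')^2\,d\rho\,d\rho .$$
The inequality uses $m_n\le1$, the symmetry of $A$, and $2w(x)w(x')\le w(x)^2+w(x')^2$. Adding the two bounds proves the first claim.

Summing over $N<n\le2N$, the terms $2e^w_{n-1}/n$ total at most $2e^w_{N-1}$. The remaining terms telescope to at most $6e^w_{N-1}$. ∎

### A.4 Theorem 4

*Proof.* Let $\mathcal X=\{0,1\}$ and $\mathcal D(\{1\})=1/B$. At $x=0$ the label is fixed. At $x=1$, the tasks $f_0$ and $f_1$ give class 1 probability $2/3$ and $2/3+\eta$ respectively, where $\eta\le1/8$. Under either task, $f_1$ is more accurate than $f_0$ at $x=1$ by at least $\eta/3$. Bounding KL by the $\chi^2$ divergence gives $\mathrm{KL}(P_{f_0}\|P_{f_1})\le8\eta^2/B$.

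For (a) and (b), take the uniform prior on the two tasks. Let $q=\mu_n(\{f_1\})$, and let $\mathbb E_0$ denote expectation given $f=f_0$. Then $\mathbb E[(1-q)F(S_n)]=\frac12\mathbb E_0F(S_n)$ for bounded $F$. Let $\Lambda=dP_{f_1}^n/dP_{f_0}^n$. We have $1/q=(1+\Lambda)/\Lambda$ and $\mathbb E_0\Lambda=1$, so for $n\le2N$,
$$\mathbb E_0\log(1/q)\le\log2+16N\eta^2/B. \tag{10}$$

(a) Take $B=1$ and $\eta=\frac18\sqrt{\log K/N}$. By (10) and Markov's inequality, $q\ge1/(4\sqrt K)$ with probability at least $1/2$ under $f_0$. The gain is at least $\eta/3$ whenever $h_1=f_0$ and some other run is $f_1$. Its mean is therefore at least
$$\frac\eta6\,\mathbb E_0\big[1-(1-q)^{K-1}\big]\ge\frac\eta{12}\Big(1-\exp\Big(-\frac{K-1}{4\sqrt K}\Big)\Big)\ge c\eta .$$

(b) Take $w=B\cdot\mathbf 1\{x=1\}$ and $\eta=\frac18\sqrt{B/N}$. Then $\mathbb E_{\mathcal D}w^2=B$. By (10) and Jensen's inequality,
$$V_n\ge\frac{\eta^2}9\,\mathbb E[q(1-q)]=\frac{\eta^2}{18}\,\mathbb E_0q\ge\frac{\eta^2}{36}\exp(-1/4).$$

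(c) Take $B=1$, $\eta=\frac18\sqrt{\kappa/n}$, and the prior concentrated at $f_0$. The algorithm that always outputs $f_1$ has leakage at most $8n\eta^2\le\kappa$. Its error differs from $\mathrm{dis}_n=\mathrm{err}(f_0)$ by $\eta/3$. ∎
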